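# Limits of Reformulation and of the Choice of Complicating Variables in Generalized Benders Decomposition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One may try to accelerate generalized Benders decomposition by tightening the formulation or by changing the complicating variables. We prove limits on both, for the algorithm with affine cuts on a single objective variable and for formulations whose constraints do not depend on the objective coefficients.

First, the one-cut property of zero gap formulations is given a converse. If a convex formulation of max-cut on $n$ nodes, with the node variables in the master problem, needs at most $k$ cuts for every objective, then $O(k^2)$ copies of it describe the cut polytope on about $n/\log_2(2k)$ nodes.

Second, and mainly, we let the complicating variables be arbitrary. Consider max-cut with $M=n(n-1)/2$ random weights $\pm1$, and any formulation with polynomially many convex constraints, each on a bounded number of linear forms. With at most $n^{2-\delta}$ complicating variables, $0<\delta\le 1/3$, almost every instance needs $\exp(\Omega(n^{\delta}))$ cuts. If the slacks of the cuts are polynomially bounded, then $\exp(\Omega(n^{1/3}/\log n))$ cuts are needed even with $(1-\varepsilon)M$ complicating variables, for any fixed $\varepsilon>0$. With $M$ such variables one cut is enough. These bounds hold for every rule of cut selection and an exactly solved master problem. They extend to families of bilinear, facility location and polynomial optimization problems.

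## 1. Introduction

Generalized Benders decomposition (GBD) treats problems of the form

$$\min_{x,y}\ f(x,y)\quad\text{subject to}\quad (x,y)\in Q,\quad y\in Y. \tag{1}$$

Here $Q$ is convex, and the set $Y$ carries the integrality conditions or other nonconvexities. Convex subproblems in $x$ generate cuts, and a master problem in the *complicating variables* $y$ turns these cuts into a lower bound (Benders, 1962; Geoffrion, 1972). The user has three choices to make:

(a) The formulation $Q$, which can be tightened with additional variables and constraints.

(b) The complicating variables, which need not be the original decisions.

(c) The points and multipliers from which cuts are generated.

Geoffrion and Graves (1974) observed that the first choice can be decisive. Magnanti and Wong (1981) proved that a convex hull formulation admits a single cut that establishes optimality. Sahinidis and Grossmann (1991) extended this to convex mixed integer nonlinear formulations with zero relaxation gap, and proposed that tighter formulations generally need fewer cuts. They also examined the second choice, which Floudas *et al.* (1989) had used to attack nonconvex problems. The question left by this work is whether a skilful use of (a)–(c) can always produce a small master problem and a moderate number of cuts.

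Slow convergence has been reported in practice (Bazaraa and Sherali, 1980). Exponential lower bounds are known for outer approximation (Hijazi *et al.*, 2014) and for branch and bound with general disjunctions (Dadush and Tiwari, 2020; Dey *et al.*, 2023). These concern particular formulations, and so leave open the possibility of a better one.

Bounds for all formulations are the subject of extension complexity (Yannakakis, 1991; Fiorini *et al.*, 2015; Lee *et al.*, 2015; Kothari *et al.*, 2017; for recent exponential bounds see arXiv:2612.35578). Random instances were treated by Brown-Cohen and Raghavendra (2020) and by Fawzi (2021). In the language of GBD these results concern one cut and no complicating variables.

Hildebrand *et al.* (2017) and Cevallos *et al.* (2018) added integer variables. The latter authors proved that a small mixed integer description of the cut polytope on $n$ nodes needs $\Omega(n/\log n)$ of them. That approach must stop at $n$, since $n$ integer variables suffice. A Benders master problem is also a different object, because its cuts change with the objective and it may solve an NP-hard problem at every iteration.

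This paper answers the question in the negative for GBD with affine cuts on a single objective variable. Section 2 defines the formulations and cuts under study. Section 3 proves a converse of the zero gap theorem for max-cut. Section 4 contains the main result, which covers the choices (a)–(c) simultaneously. It applies to formulations built from low-dimensional convex constraints that do not depend on the objective. For these, and for cuts with polynomially bounded slack, the number of complicating variables needed for fast convergence is asymptotically the *number of objective coefficients*. A slightly weaker statement holds with no condition on the slack.

## 2. Formulations, Cuts and Master Problems

Let $Z=\{-1,1\}^n$ and $d\ge2$. Fix a family $\mathcal S$ of $M$ distinct $d$-element subsets of $\{1,\dots,n\}$, with no index in more than $2dM/n$ of them. Let $\phi(z)\in\{-1,1\}^M$ be the vector of the products $\prod_{i\in S}z_i$, $S\in\mathcal S$. Fix also a function $F_0\ge0$ on $Z$ whose average is at most $\sqrt{nM}$. The instance with coefficients $b\in\{-1,1\}^M$ is:

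**Problem (P):**
$$\min_{z\in Z}\ F_b(z)=F_0(z)+b^T\phi(z). \tag{2}$$

Three examples with $d=2$ and $M=\Theta(n^2)$ will be used.

(a) *Max-cut* with weights $\pm1$. Here $\mathcal S$ consists of all pairs and $F_0=0$.

(b) *Bilinear programming.* A bilinear form with coefficients $\pm1$ is minimized over a product of two boxes $[-1,1]^{n/2}$. The minimum is attained at a vertex, $\mathcal S$ is a complete bipartite graph, and $F_0=0$.

(c) *Uncapacitated facility location.* There are $n$ facilities, and one more that is always open at no cost. Each pair $\{i,j\}$ is a client with demand $(1+b_{ij})/2$, at distance 1 from facilities $i$ and $j$ and at distance 3 from the others. Opening facility $i$ costs the total demand of the pairs containing $i$. Let $z_i=1$ mean that $i$ is open. A unit of demand at $\{i,j\}$ then accounts for a cost of $(5+z_iz_j)/2$. The total cost is a constant plus $F_b/4$, with $F_0=\frac12(\sum_i z_i)^2$.

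A *formulation with parameters* $(s,r,p)$, all at least 1, consists of a set

$$Q=\{(x,y):\ A_i(x,y)\in K_i,\ i=1,\dots,s,\ \text{and any number of linear equations}\} \tag{3}$$

and a point $(x(z),y(z))\in Q$ for each $z\in Z$. The maps $A_i$ are affine with values in $\mathbb R^r$, the sets $K_i$ are convex, and $y\in\mathbb R^p$. These data do not depend on $b$. The objective is an affine function $f_b$ with $f_b(x(z),y(z))=F_b(z)$ for all $z$.

Linear formulations have $r=1$. Bounded $r$ admits perspective, exponential and other convex constraints on a few linear forms. The dimension of $x$ is unrestricted. The encoding $y(z)$ is arbitrary, and its entries may be binary, integer or real.

A *cut* is an affine function $\ell$ such that

$$\ell(y)\le f_b(x,y)\quad\text{for all }(x,y)\in Q. \tag{4}$$

When $y$ enters the subproblem linearly, every optimality cut of GBD has this form, whatever point and multipliers produced it. When $y$ enters through separable nonlinear terms, the values of those terms are taken as the complicating variables. The *slack* of a cut is $\max_z[F_b(z)-\ell(y(z))]$. With $k$ cuts the master problem is:

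**Problem (MP):**
$$\mathrm{LBD}=\inf\{\eta:\ \eta\ge\ell_j(y),\ j=1,\dots,k,\quad y\in Y\}. \tag{5}$$

The set $Y$ may be any set that contains all the points $y(z)$. Feasibility cuts and valid inequalities for the master problem are therefore free of charge.

The following version of the factorization argument of Yannakakis (1991) is proved in Appendix A.

**Theorem 1 (Cut Representation):** For a formulation with parameters $(s,r,p)$ there are spaces $W_1,\dots,W_s$ of functions on $Z$, independent of $b$ and each of dimension at most $r+1$, with the following property. For every $b$ and every cut $\ell$ there are nonnegative functions $w_i\in W_i$ such that

$$F_b(z)-\ell(y(z))=\sum_{i=1}^s w_i(z)\qquad\text{for all }z\in Z. \tag{6}$$

## 3. Application to the Natural Complicating Variables

In this section only, we consider max-cut with arbitrary real weights and let $Q$ be *any* convex set. Its variables include $z_i$ and $X_{ij}$, and for each $z\in Z$ it contains a point with these values of $z$ and with $X_{ij}=z_iz_j$. The objective is $\sum_{i<j} b_{ij}X_{ij}$ and the complicating variables are $y=z$. The cut polytope $\mathrm{CUT}_m$ is the convex hull of the vectors $(\zeta_i\zeta_j)_{i<j}$, $\zeta\in\{-1,1\}^m$.

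**Theorem 2 (Converse of the Zero Gap Theorem):** Assume that for every real $b$ there are $k$ cuts for which LBD equals the optimal value. Let $h=\lceil\log_2(k+1)\rceil$, and assume that $m=\lfloor n/h\rfloor\ge3$. Then $\mathrm{CUT}_{m-1}$ is a linear image of a set defined by $\binom{k+1}{2}$ copies of $Q$ and linear equations.

The proof is in Appendix B. It uses midpoints of solutions, as does the hiding set method of Kaibel and Weltge (2015). The theorem says that a formulation which always converges quickly can be converted into a zero gap formulation for somewhat smaller graphs.

**Corollary 2.1:** If $Q$ is given by linear equations and a linear matrix inequality of order $s$, then some real objective needs a number $k$ of cuts with $\ln(2sk)=\Omega(n^{2/15})$.

## 4. Application to Arbitrary Complicating Variables

Theorem 2 leaves the user an obvious escape, which is to move auxiliary variables into the master problem. If all the products $\phi(z)$ are moved there, the objective of max-cut is itself a cut and GBD stops at once. Nothing has been decomposed in that case. We now determine how much of the problem can be left out of the master problem.

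For all but a fraction $e^{-n}$ of the vectors $b$, the optimal value of (P) is at least $-2\sqrt{nM}$ (see Appendix C). On these instances, termination with an absolute tolerance of $(\alpha-2)\sqrt{nM}$ requires

$$\mathrm{LBD}\ge-\alpha\sqrt{nM}. \tag{7}$$

The case $\alpha=2$ includes exact solution.

**Theorem 3 (Complicating Variable Threshold):** For each $d\ge2$ there is a constant $c>0$ with the following property. Fix $\alpha\ge2$, $0<\varepsilon<1$, $B\ge2M$, and a formulation of (P) with parameters $(s,r,p)$ such that $p+2\le(1-\varepsilon)M$. Put

$$\Gamma=\left(\frac{M}{\alpha^2rn}\right)^{1/(d+1)}. \tag{8}$$

Then, for all but a fraction $3e^{-n}$ of the vectors $b\in\{-1,1\}^M$:

(i) Any $k$ cuts that achieve (7) satisfy
$$\ln(2skM)\ \ge\ c\,\min\{\Gamma,\ M/p\}.$$

(ii) Any $k$ cuts of slack at most $B$ that achieve (7) satisfy
$$\ln(2skM)\ \ge\ c\,\varepsilon^4\,\Gamma/\ln B.$$

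Both statements remain true if the formulation is selected, after $b$ is known, from a fixed list of at most $\exp(c\varepsilon^2M)$ formulations with these parameters.

The proof is in Appendix C and has a geometric interpretation. Let $\bar y$ be the average of $y(z)$ over a set of solutions that is not too small. We show that, for fixed $\bar y$, only a fraction $\exp(-\Omega(\varepsilon^2M))$ of the instances possess a cut that reaches the required level at $\bar y$. On the other hand, if few cuts achieve (7), then one of them reaches that level on a large set of solutions, and hence at its average. Since the averages lie in only $p$ dimensions, one such point would have to serve too many instances.

The closest earlier result is Theorem 2 of Fawzi (2021), whose proof builds on Klartag and Regev (2011). For Gaussian weights it gives the exponent $n^{1/3}$ for linear formulations without a master problem. Our use of hypercontractivity and of truncation comes from there. The additional ingredients are the elimination of an arbitrary space of cuts and a probability bound that is exponentially small in $M$.

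In the two corollaries below, $s$ is polynomial in $n$, and $r$, $\alpha$ and $\varepsilon$ are fixed. The statements hold for all but a fraction $3e^{-n}$ of the instances.

**Corollary 3.1:** For the three examples of Section 2, achieving (7) takes $\exp(\Omega(n^{\delta}))$ cuts if $p\le n^{2-\delta}$ with $0<\delta\le1/3$. It takes $\exp(\Omega(n^{1/3}/\log n))$ cuts if $p\le(1-\varepsilon)M$ and the slacks are polynomially bounded.

**Corollary 3.2:** Let $\mathcal S$ consist of all $d$-element subsets. If $p\le M/n$, achieving (7) takes $\exp(\Omega(n^{1-2/(d+1)}))$ cuts. If $p\le(1-\varepsilon)M$ and the slacks are polynomially bounded, the same holds with the exponent divided by $\log n$.

For large $d$ the exponent approaches that of complete enumeration. The following remarks delimit the result.

**Remark 3.1:** The threshold in (ii) is asymptotically sharp. With the $M+1$ complicating variables $y(z)=(F_0(z),\phi(z))$ and $Y=\{y(z):z\in Z\}$, one cut of zero slack proves optimality.

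**Remark 3.2:** The dependence of the constraints on $b$ must be restricted in some way, because the constraint "objective $\ge$ optimal value" closes the gap. The last sentence of the theorem permits $c\varepsilon^2M$ bits of data-dependent tightening. In the examples this allows $n$ big-M constants of $O(\log n)$ bits each to be chosen optimally for the instance.

**Remark 3.3:** Suppose that the objective is split into $g$ parts, each with its own variable $\eta_i$. Then $k$ cuts amount to at most $k^g$ cuts of the form (4), and the theorem applies to this number. The resulting bound is void for large $g$, and necessarily so. For max-cut, the $2n$ cuts
$$\eta_i\ge\pm\sum_{j>i}b_{ij}z_j-n(1\mp z_i)$$
of Glover (1975) give an exact master problem. Thus no reformulation covered by Theorem 3 can replace disaggregation of the objective.

## 5. Conclusions

Two limits on GBD with affine cuts on one objective variable have been established, for formulations that do not depend on the objective. For max-cut with the natural complicating variables, fast convergence on all objectives implies a small zero gap formulation for somewhat smaller graphs, so no small semidefinite formulation achieves it. For arbitrary complicating variables and polynomially many low-dimensional convex constraints, almost every instance of Corollary 3.1 needs a number of cuts exponential in a power of $n$, unless the master problem has nearly as many variables as the objective has coefficients.

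We have not determined whether the exponent of $\Gamma$ is best possible, or whether the bound on the slack in Theorem 3(ii) can be removed. Theorem 3 is void for very large semidefinite blocks, and it does not cover cuts obtained from integer subproblems.

## REFERENCES

- Bazaraa, M.S., and H.D. Sherali, "Benders' Partitioning Scheme Applied to a New Formulation of the Quadratic Assignment Problem", *Naval Research Logistics Quarterly*, 27, 29–41 (1980).
- Benders, J.F., "Partitioning Procedures for Solving Mixed-Variables Programming Problems", *Numerische Mathematik*, 4, 238–252 (1962).
- Boucheron, S., G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press (2013).
- Brown-Cohen, J., and P. Raghavendra, "Extended Formulation Lower Bounds for Refuting Random CSPs", *SODA* (2020).
- Cevallos, A., S. Weltge, and R. Zenklusen, "Lifting Linear Extension Complexity Bounds to the Mixed-Integer Setting", *SODA* (2018).
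- Dadush, D., and S. Tiwari, "On the Complexity of Branching Proofs", *CCC* (2020).
- Dey, S.S., Y. Dubey, and M. Molinaro, "Lower Bounds on the Size of General Branch-and-Bound Trees", *Mathematical Programming*, 198 (2023).
- "Exponential Lower Bounds for Linear and Semidefinite Formulations and Their Approximations via Bounded Independence", arXiv:2612.35578 (2026).
- Fawzi, H., "On Polyhedral Approximations of the Positive Semidefinite Cone", *Mathematics of Operations Research*, 46 (2021); arXiv:1811.09649.
- Fiorini, S., S. Massar, S. Pokutta, H.R. Tiwary, and R. de Wolf, "Exponential Lower Bounds for Polytopes in Combinatorial Optimization", *J. ACM*, 62(2) (2015).
- Floudas, C.A., A. Aggarwal, and A.R. Ciric, "Global Optimum Search for Nonconvex NLP and MINLP Problems", *Computers and Chemical Engineering*, 13, 1117–1132 (1989).
- Fox, J., and B. Sudakov, "Dependent Random Choice", *Random Structures and Algorithms*, 38, 68–99 (2011).
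- Geoffrion, A.M., "Generalized Benders Decomposition", *JOTA*, 10, 237–260 (1972).
- Geoffrion, A.M., and G.W. Graves, "Multicommodity Distribution System Design by Benders Decomposition", *Management Science*, 20, 822–844 (1974).
- Glover, F., "Improved Linear Integer Programming Formulations of Nonlinear Integer Problems", *Management Science*, 22, 455–460 (1975).
- Haussler, D., "Sphere Packing Numbers for Subsets of the Boolean n-Cube with Bounded Vapnik–Chervonenkis Dimension", *J. Combinatorial Theory A*, 69, 217–232 (1995).
- Hijazi, H., P. Bonami, and A. Ouorou, "An Outer-Inner Approximation for Separable Mixed-Integer Nonlinear Programs", *INFORMS J. on Computing*, 26, 31–44 (2014).
- Hildebrand, R., R. Weismantel, and R. Zenklusen, "Extension Complexity Lower Bounds for Mixed-Integer Extended Formulations", *SODA* (2017).
- Kaibel, V., and S. Weltge, "Lower Bounds on the Sizes of Integer Programs without Additional Variables", *Mathematical Programming*, 154 (2015).
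- Klartag, B., and O. Regev, "Quantum One-Way Communication Can Be Exponentially Stronger than Classical Communication", *STOC* (2011).
- Kothari, P.K., R. Meka, and P. Raghavendra, "Approximating Rectangles by Juntas and Weakly-Exponential Lower Bounds for LP Relaxations of CSPs", *STOC* (2017).
- Lee, J.R., P. Raghavendra, and D. Steurer, "Lower Bounds on the Size of Semidefinite Programming Relaxations", *STOC* (2015); arXiv:1411.6317.
- Magnanti, T.L., and R.T. Wong, "Accelerating Benders Decomposition: Algorithmic Enhancement and Model Selection Criteria", *Operations Research*, 29, 464–484 (1981).
- Matoušek, J., *Lectures on Discrete Geometry*, Springer (2002).
- O'Donnell, R., *Analysis of Boolean Functions*, Cambridge University Press (2014).
- Patel, S., and S.S. Vempala, "Tight Bounds for Learning Polyhedra with a Margin", arXiv:2604.14614 (2026).
- Pisier, G., "Remarques sur un résultat non publié de B. Maurey", *Séminaire d'Analyse Fonctionnelle*, École Polytechnique (1981).
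- Sahinidis, N.V., and I.E. Grossmann, "Convergence Properties of Generalized Benders Decomposition", *Computers and Chemical Engineering*, 15, 481–491 (1991).
- Yannakakis, M., "Expressing Combinatorial Optimization Problems by Linear Programs", *J. Computer and System Sciences*, 43, 441–466 (1991).

## Appendix A: Proof of Theorem 1

Let $W_i$ consist of the affine functions of $A_i(x(z),y(z))$. Replace each $K_i$ in (3) by the convex hull of the finitely many points $A_i(x(z),y(z))$. This gives a nonempty polyhedron $Q'\subseteq Q$ that contains all the points $(x(z),y(z))$.

The affine function $f_b-\ell$ is nonnegative on $Q'$. By Farkas' lemma it is the sum of a nonnegative constant, a nonnegative combination of the slacks of the inequalities of $Q'$, and a linear combination of the residuals of the equations.

Evaluate this identity at $(x(z),y(z))$, where the residuals vanish. Collect the terms from the $i$-th constraint into $w_i$, and add the constant to $w_1$. ∎

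## Appendix B: Proof of Theorem 2 and Corollary 2.1

Choose $h$ disjoint blocks of $m$ nodes, each identified with $\{1,\dots,m\}$. Choose $k+1$ distinct vectors $\sigma\in\{-1,1\}^h$. Let $z^\sigma$ equal $\sigma_t$ on block $t$, and $1$ outside the blocks. For $\zeta\in\{-1,1\}^m$ write $U(\zeta)=(\zeta_i\zeta_j)_{i<j}$, and let $J$ be the vector of ones.

Let $Q^*$ be the set of $U\in\mathbb R^{\binom m2}$ such that, for each pair $\sigma\ne\sigma'$ of chosen vectors, $Q$ contains a point with the following properties:

- $z=(z^\sigma+z^{\sigma'})/2$;
- $X$ equals $U$ on the blocks where $\sigma$ and $\sigma'$ differ;
- $X$ equals $J$ on the other blocks.

This set is convex, and it is described by $\binom{k+1}2$ copies of $Q$ and linear equations.

The set $Q^*$ contains every $U(\zeta)$. Indeed, take the two solutions that equal $\zeta$ and $-\zeta$, respectively, on all blocks where $\sigma$ and $\sigma'$ differ, and that equal $z^\sigma$ elsewhere. The midpoint of their points in $Q$ has the required properties.

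Next let $g$ satisfy $g^TU(\zeta)\ge g^TJ$ for all $\zeta$. Give each block the weights $g$, and give all other edges weight zero. The optimal value is $h\,g^TJ$. At each of the $k+1$ points $z^\sigma$, one of the $k$ cuts is at least this value. Hence one cut is at least this value at two of these points, and therefore at their midpoint.

Suppose that the two vectors differ on $a\ge1$ blocks. For $U\in Q^*$, inequality (4) gives
$$a\,g^TU+(h-a)\,g^TJ\ge h\,g^TJ,$$
that is, $g^TU\ge g^TJ$. By Farkas' lemma, every $U\in Q^*$ can thus be written as

$$U-J=\sum_{\zeta\ \text{nonconstant}}\lambda_\zeta\,(U(\zeta)-J),\qquad\lambda\ge0. \tag{B-1}$$

Now add the equations $U_{12}=-1$ and $U_{1i}+U_{2i}=0$ for $i\ge3$. The affine function $1+U_{12}-U_{1i}-U_{2i}$ vanishes at such a $U$ and at $J$. At $U(\zeta)$ it equals $(\zeta_i-\zeta_1)(\zeta_i-\zeta_2)\ge0$. Hence $\lambda_\zeta>0$ implies $\zeta_i\in\{\zeta_1,\zeta_2\}$ for all $i$. Since $\zeta$ is not constant, this forces $\zeta_1=-\zeta_2$.

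The entry $\{1,2\}$ of (B-1) now gives $\sum\lambda_\zeta=1$. The section of $Q^*$ is therefore exactly the convex hull of the $U(\zeta)$ with $\zeta_1=-\zeta_2$. Deleting node 1 maps it onto $\mathrm{CUT}_{m-1}$. ∎

For the corollary, let $k$ be the largest number of cuts needed by any objective. The claim is immediate if $k$ is infinite or $m<3$. Otherwise $\mathrm{CUT}_{m-1}$ has a semidefinite description of order at most $k^2s$.

Lee *et al.* (2015, Corollary 1.2) proved that every such description has order $2^{\Omega((m-1)^{2/13})}$. Since $m-1\ge n/(2h)$ and $h\le\log_2(2k)$, we obtain $(\ln(2sk))^{15/13}=\Omega(n^{2/13})$. ∎

## Appendix C: Proof of Theorem 3

Write $\mu$ and $E$ for the uniform measure and the average on $Z$. A *density* is a function $\omega\ge0$ with $E\omega=1$, and we put $E_\omega g=E[\omega g]$. The symbol $\Pr$ refers to a uniformly random $b$. Norms of vectors are Euclidean. Put $H_b=b^T\phi$, and note that $E[\phi\phi^T]=I$ and $\|\phi(z)\|^2=M$.

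We use the following known results.

**Theorem C1** (Bonami; O'Donnell, 2014, Chapter 9): If $g$ is a polynomial of degree at most $d$ on $Z$ and $q\ge2$, then $(E|g|^q)^{1/q}\le(q-1)^{d/2}(Eg^2)^{1/2}$.

**Theorem C2** (Boucheron *et al.*, 2013, Theorem 5.3): Let $z^i$ be $z$ with its $i$-th sign reversed. If $\sum_i(g(z)-g(z^i))_+^2\le v$ for all $z$, then $\mu\{g>Eg+\tau\}\le e^{-\tau^2/v}$ for all $\tau>0$.

**Theorem C3** (Haussler, 1995): Let $W$ be a space of functions on $Z$ of dimension at most $D$, with $D\ge1$. Let $\chi:\mathbb R\to[0,1]$ be monotone, let $\nu$ be a density, and let $0<\gamma\le1$. Then the class $\{\chi\circ w:w\in W\}$ contains a $\gamma$-net for the distance $E_\nu|g-g'|$ with at most $(30/\gamma)^D$ members.

This form follows from Haussler's packing bound $e(D+1)(2e/\gamma)^D$, because the class has pseudodimension at most $D$.

**Theorem C4** (Auerbach's lemma): A finite-dimensional normed space has a basis of unit vectors in which no coordinate of any vector exceeds its norm in absolute value.

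**Theorem C5** (Centerpoint theorem; Matoušek, 2002): For a finitely supported probability measure on $\mathbb R^{D-1}$ there is a point such that every closed halfspace containing it has measure at least $1/D$.

We also use Hoeffding's inequality, $\Pr\{a^Tb\ge\tau\|a\|\}\le e^{-\tau^2/2}$ for $a\ne0$ and $\tau>0$. Call $b$ *regular* if $|H_b|\le2\sqrt{nM}$ on $Z$. For $n\ge3$, the probability that $b$ is not regular is at most $2^{n+1}e^{-2n}\le e^{-n}$. For $n=2$ every $b$ is regular.

The first lemma is standard (cf. Fawzi, 2021, Lemma 3).

**Lemma C1:** If a density $\omega$ is at most $e^\tau$, with $\tau\ge1$, then $\|E_\omega\phi\|\le e\,\tau^{d/2}$.

**Proof:** Let $\|a\|=1$, and apply Hölder's inequality to $E[\omega\,a^T\phi]$ with the exponents $1+1/\tau$ and $1+\tau$. The first factor is at most $e$, because $E\omega^{1+1/\tau}\le e$. The second is at most $\tau^{d/2}$ by Theorem C1. ∎

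**Lemma C2:** If $P$ is an orthogonal projection of rank $q$ in $\mathbb R^M$ and $\tau>0$, then

$$\mu\{\|P\phi\|^2<q-\tau M\}\le e^{-\tau^2n/(32d^2)},\qquad \Pr\{\|Pb\|^2<q-\tau M\}\le e^{-\tau^2M/16}.$$

**Proof:** Let $\Delta\le2dM/n$ be the largest number of members of $\mathcal S$ that contain one index. Put $a=(I-P)\phi(z)$ and $g(z)=\|a\|^2=M-\|P\phi(z)\|^2$, so that $Eg=M-q$.

Let $\phi_{(i)}$ be $\phi(z)$ with the entries $S\not\ni i$ set to zero. Then $\phi(z^i)=\phi(z)-2\phi_{(i)}$, and hence $g(z)-g(z^i)\le4a^T\phi_{(i)}$. By the Cauchy–Schwarz inequality,

$$\sum_i(g(z)-g(z^i))_+^2\le16\Delta\sum_i\sum_{S\ni i}a_S^2\le16\,d\Delta M.$$

Theorem C2 bounds the first probability by $\exp(-\tau^2M/(16d\Delta))$, which gives the first inequality. The same computation on the cube $\{-1,1\}^M$, with $d=\Delta=1$, gives the second. ∎

Now fix the formulation and the spaces $W_i$ of Theorem 1. Put
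$$\psi(z)=(F_0(z),y(z))\in\mathbb R^{p+1},\qquad D=p+2,\qquad\theta=3\alpha\sqrt{nM}.$$
Let $V$ be the space of affine functions of $\psi$. Its dimension is at most $D$.

For a density $\omega$, let $\mathcal E(\omega)$ be the set of regular $b$ for which there are $u\in V$ and nonnegative $w_i\in W_i$ with

$$H_b+u=\sum_{i=1}^sw_i\ \text{ on }Z,\qquad E_\omega u\le\theta. \tag{C-1}$$

**Lemma C3:** There is a constant $c_0>0$, depending only on $d$, with the following property. Assume that $D\le(1-\varepsilon)M$ and that $T=c_0\varepsilon^2\Gamma$ is at least $\ln(2sM)$. Then every density $\omega\le e^T$ satisfies
$$\Pr\mathcal E(\omega)\le e^{-\varepsilon^2M/512}.$$

**Proof:** For small $c_0$ the hypothesis forces $\Gamma\ge1$. By (8) we then have $\theta\le3M$, $\Gamma\le n$ and $M\ge n\Gamma$. In particular,

$$\varepsilon^2M\ge nT/c_0,\qquad e^T\ge2sM. \tag{C-2}$$

Thus $\varepsilon^2M$ and $T$ exceed any given constant once $c_0$ is small enough.

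*Step 1. Restriction to a set on which $u$ is bounded.* Restrict $V$ to the support of $\omega$ and give it the norm $E_\omega|u|$. Let $\beta$ be the sum of the absolute values of the functions in a basis given by Theorem C4. Then $E_\omega\beta\le M$, and $|u|\le\beta\,E_\omega|u|$ on the support for every $u\in V$.

Let $\nu$ be $\omega$ conditioned on $\beta\le2M$. By Markov's inequality, $\nu\le2\omega\le e^{2T}$. The density $\nu$ does not depend on $b$.

Let $b\in\mathcal E(\omega)$. By (C-1), $u\ge-H_b\ge-\theta$, and so $E_\omega|u|\le3\theta$. With $\kappa=7M\theta$ it follows that

$$0\le w_i\le\kappa\ \text{ on the support of }\nu,\qquad \sum_iE_\nu w_i\le2E_\omega(H_b+u)\le4\theta. \tag{C-3}$$

*Step 2. Elimination of $u$.* We claim that $\Sigma=E_\nu[\phi\phi^T]$ has fewer than $\varepsilon M/2$ eigenvalues below $1/2$. Otherwise let $P$, of rank $q\ge\varepsilon M/2$, project onto the corresponding eigenvectors. Then $E_\nu\|P\phi\|^2=\operatorname{tr}(P\Sigma)<q/2$.

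By Lemma C2 with $\tau=\varepsilon/8$, we have $\|P\phi\|^2\ge3q/4$ outside a set of $\nu$-probability at most $\exp(2T-\varepsilon^2n/(2048d^2))$. This probability is at most $1/3$, because $\varepsilon^2n\ge T/c_0$. Hence $E_\nu\|P\phi\|^2\ge q/2$, a contradiction.

Let $N_0$ be the span of the eigenvectors with eigenvalue at least $1/2$. Let $\Sigma^\dagger$ invert $\Sigma$ on $N_0$ and vanish on its orthogonal complement, so that its operator norm is at most 2. Let $N$ consist of the vectors of $N_0$ that are orthogonal to $\Sigma^\dagger E_\nu[u\phi]$ for all $u\in V$. Then
$$\dim N\ge M-\varepsilon M/2-D\ge\varepsilon M/2.$$

Let $\Pi$ be the orthogonal projection onto $N$. It does not depend on $b$. Multiply the identity in (C-1) by $\phi$, take $E_\nu$, and apply $\Pi\Sigma^\dagger$. The term in $u$ disappears, and we obtain

$$\Pi b=\sum_{i=1}^s\Pi\Sigma^\dagger E_\nu[w_i\phi]. \tag{C-4}$$

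*Step 3. A finite dictionary.* Put $\gamma=e^{-4T}$. By Theorem C3, the functions $\min\{\kappa,\max\{0,w\}\}$, $w\in W_i$, have a $\gamma\kappa$-net for the distance $E_\nu|g-g'|$ with at most $(30/\gamma)^{r+1}\le e^{10rT}$ members.

Let $\mathcal G$ consist of those members $g$ of the $s$ nets for which $E_\nu g\ge\gamma\kappa$. Then $|\mathcal G|\le e^{11rT}$. For $g\in\mathcal G$ the density $\nu g/E_\nu g$ is at most $e^{6T}$. By Lemma C1, the vector

$$a_g=\Pi\Sigma^\dagger E_\nu[g\phi]/E_\nu g$$

has norm at most $L=2e(6T)^{d/2}$. These vectors lie in $N$ and do not depend on $b$. Put $a_0=0$.

By (C-3), each $w_i$ is within distance $2\gamma\kappa$ of some $g_i\in\mathcal G\cup\{0\}$. The sum of these distances is at most
$$2s\gamma\kappa\le42\,sM^2e^{-4T}\le1/M.$$
With $\lambda_i=E_\nu g_i$, relations (C-3) and (C-4) give

$$\sum_i\lambda_i\le5\theta,\qquad \Big\|\Pi b-\sum_i\lambda_ia_{g_i}\Big\|\le\frac{2}{\sqrt M}\le\frac{\sqrt{\varepsilon M}}{16}. \tag{C-5}$$

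*Step 4. A short list.* We use Maurey's sampling argument (Pisier, 1981). Let $m=\lceil(80\theta L)^2/(\varepsilon M)\rceil$. Draw $m$ independent vectors, each equal to $5\theta a_{g_i}$ with probability $\lambda_i/(5\theta)$ and to zero with the remaining probability. Their average has mean $\sum_i\lambda_ia_{g_i}$, and its mean square deviation is at most $(5\theta L)^2/m\le\varepsilon M/256$.

Let $\mathcal L\subset N$ be the set of all averages of $m$ vectors $5\theta a_g$, $g\in\mathcal G\cup\{0\}$. This set does not depend on $b$. By (C-5), for each $b\in\mathcal E(\omega)$ some $a\in\mathcal L$ satisfies

$$\|\Pi b-a\|\le\sqrt{\varepsilon M}/8. \tag{C-6}$$

We have $m\le C\alpha^2nT^d/\varepsilon$, where $C$ depends only on $d$. By (8), for small $c_0$,

$$\ln|\mathcal L|\le12rTm\le12C\,c_0^{d+1}\varepsilon^{2d+1}M\le\varepsilon M/50.$$

*Step 5. Counting.* Put $\rho=\|\Pi b\|$. By Lemma C2 with $\tau=\varepsilon/4$, the event $\rho^2<\varepsilon M/4$ has probability at most $e^{-\varepsilon^2M/256}$.

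Outside this event, (C-6) gives $\|\Pi b-a\|\le\rho/4$. Therefore $a^Tb=a^T\Pi b\ge3\rho^2/4$ and $0<\|a\|\le5\rho/4$. It follows that
$$a^Tb\ge0.3\sqrt{\varepsilon M}\,\|a\|.$$
For a fixed $a\neq0$ this has probability at most $e^{-0.045\,\varepsilon M}$, by Hoeffding's inequality. Summing over $\mathcal L$ gives

$$\Pr\mathcal E(\omega)\le e^{-\varepsilon^2M/256}+e^{-0.025\,\varepsilon M}\le e^{-\varepsilon^2M/512}.\qquad ∎$$

**Proof of Theorem 3:** The constant $c$ is taken small in terms of $c_0$. By Markov's inequality, the set $Z_0=\{F_0\le2\sqrt{nM}\}$ has measure at least $1/2$.

Suppose that $\ell_1,\dots,\ell_k$ achieve (7), and put $u_j(z)=F_0(z)-\ell_j(y(z))$. Each $u_j$ lies in $V$ and, by Theorem 1, satisfies the identity in (C-1). Every $y(z)$ is feasible in (5), and $(\alpha+2)\sqrt{nM}\le\theta-1$. Hence

$$\text{every }z\in Z_0\text{ has an index }j\text{ with }u_j(z)\le\theta-1. \tag{C-7}$$

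*Part (i).* Put $t=c\min\{\Gamma,M/p\}$. There is nothing to prove unless $t>\ln(2sM)$. In that case $M/n$ is large and $D\le3p\le M/2$. Lemma C3 then applies with $1/2$ in place of $\varepsilon$, and with $T=c_0\Gamma/4\ge2t$.

By Theorem C3, the sets $\{u\le\theta\}$, $u\in V$, have a net of accuracy $e^{-t}/(4D)$ for the measure of the symmetric difference. Since $D\le e^t/2$, it has at most $(60e^{2t})^D\le e^{9cM}$ members.

For each member $R'$ with $\mu(R')\ge\frac34e^{-t}$, let $\bar\psi$ be a centerpoint of the distribution of $\psi(z)$, with $z$ uniform on $R'$. We claim that $\bar\psi=E_\omega\psi$ for some density $\omega\le e^{2t}$.

The means of such densities form a compact convex set. If $\bar\psi$ were outside it, there would be a linear function $\Lambda$ with $\Lambda(\bar\psi)>E_\omega\Lambda(\psi)$ for all of them. However, the part of $R'$ on which $\Lambda(\psi)\ge\Lambda(\bar\psi)$ has measure at least $\mu(R')/D\ge e^{-2t}$. The uniform density on this part gives a contradiction.

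Choose one such $\omega$ for each $R'$, and call the resulting family $\Omega$.

Now let $b$ be regular and violate (i), so that $2k\le e^t$. By (C-7), some set $R=\{u_j\le\theta\}$ has measure at least $e^{-t}$. The member $R'$ of the net nearest to $R$ has $\mu(R')\ge\frac34e^{-t}$, and at most a fraction $1/(3D)$ of $R'$ lies outside $R$.

Regard $u_j$ as an affine function of $\psi$. If $u_j(\bar\psi)>\theta$, the centerpoint property would place a fraction $1/D$ of $R'$ outside $R$. Hence $E_\omega u_j=u_j(\bar\psi)\le\theta$, and $b\in\mathcal E(\omega)$.

The regular vectors that violate (i) therefore have probability at most

$$|\Omega|\,e^{-M/2048}\le e^{-M/4096}. \tag{C-8}$$

*Part (ii).* The argument is a form of dependent random choice (Fox and Sudakov, 2011). A related balance between samples and volume appears in Patel and Vempala (2026). Put

$$T=c_0\varepsilon^2\Gamma,\qquad t=c\,\varepsilon^4\Gamma/\ln B,\qquad h=\lceil3072\,\varepsilon^{-2}\ln B\rceil.$$

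For small $c$ we have $ht\le T$. We may again assume that $t>\ln(2sM)$, so that Lemma C3 applies.

Give $V$ the maximum norm. Each density $\omega\le e^T$ defines a functional $u\mapsto E_\omega u$ in the unit ball of the dual space. Let $\Omega$ be a maximal family of such densities whose functionals are at pairwise distance greater than $1/(2B)$. Comparison of volumes gives $|\Omega|\le(1+4B)^D\le B^{3M}$.

Let $\mathcal B$ be the set of regular vectors that violate (ii). Each of them has at most $e^t/2$ cuts that satisfy (C-7). The bound on the slack gives $|u_j|\le B+M\le2B$ on $Z$.

Take any $b^1,\dots,b^h\in\mathcal B$. Label each $z\in Z_0$ with the $h$ indices that (C-7) supplies for these instances. Some label class $R$ has measure at least $e^{-ht}\ge e^{-T}$. Each of the $h$ instances then has one function $u_j$ that is at most $\theta-1$ on all of $R$.

Let $\omega\in\Omega$ be within distance $1/(2B)$ of the uniform density on $R$. Each of these $h$ functions satisfies $E_\omega u_j\le\theta$. Thus $b^1,\dots,b^h$ all belong to the same set $\mathcal E(\omega)$. We have shown that

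$$\mathcal B^h\subseteq\bigcup_{\omega\in\Omega}\mathcal E(\omega)^h.$$

Taking probabilities and $h$-th roots, we obtain

$$\Pr\mathcal B\le B^{3M/h}\,e^{-\varepsilon^2M/512}\le e^{-\varepsilon^2M/1024}. \tag{C-9}$$

*Conclusion.* For a list of at most $\exp(c\varepsilon^2M)$ formulations, the union bound replaces (C-8) and (C-9) by $e^{-M/8192}$ and $e^{-\varepsilon^2M/2048}$. Whenever the corresponding part is not trivial, (C-2) shows that each of these is at most $e^{-n}$, provided that $c_0$ is small. The vectors that are not regular add at most $e^{-n}$. The exceptional fraction is therefore at most $3e^{-n}$. ∎
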